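# How large must a collateral secret be? Sharp bounds for compositional security

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bordenabe, McIver, Morgan and Rabehaja showed that a read/write program $P$ is securely refined by $Q$ just when the refinement holds in the presence of every correlated, or *collateral*, secret. We determine, for finite Hidden Markov programs, what remains true when only collateral secrets with $k$ values are tested.

Such tests decide refinement for all programs with a given state-transition matrix exactly when $k$ is at least its *fan-in*, the largest number of initial states that can lead to one final state. Smaller tests still give a guarantee. If there are $n\ge k$ initial states, then for every collateral secret and every non-negative gain function the vulnerability under $Q$ is at most $n/k$ times that under $P$. The constant $n/k$ is optimal when the number of final states is unrestricted, and optimal to within a factor $e$ when that number is $n$.

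Additively the guarantee is weak: if $k=o(n/\log^3 n)$, every test can pass while an adversary's chance of success rises from nearly 0 to nearly 1. Program *equivalence*, in contrast, is always decided by one collateral bit.

**Keywords.** Quantitative information flow, secure refinement, collateral leakage, Blackwell order.

## 1 Introduction

A leak about one secret is also a leak about anything correlated with it. For statistical databases that concern goes back to Dalenius [11]. For programs it means that code operating on a variable `X` can endanger a variable `Z` that it never mentions.

Bordenabe, McIver, Morgan and Rabehaja [5] call this *collateral leakage*. They give a semantics that accounts for it by recording the initial as well as the final state. Their principal theorem says that refinement in this semantics is equivalent to refinement in the presence of every collateral variable.

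To detect a failed refinement, their proof takes `Z` to be a complete copy of `X`. This leaves two questions. Is so large a variable needed? And if a refinement has been checked only against smaller ones, what has been established? We answer the first exactly for every transition matrix, and the second with an inequality whose constant is optimal.

### 1.1 A password update that passes every small test

The programs in Fig. 1 update a password with $n\ge2$ possible values. Fix $1\le k\le n$ and put $\theta=(1-1/k)^{k-1}$, so that $\theta>1/e$.

```
"Shortlist"                          "Blurt"
with probability 1/n^2:              with probability 1/n^2:
  // X is left unchanged               // X is left unchanged
  leak a shortlist for X               leak X with probability θ,
                                         and otherwise "blank"
otherwise:                           otherwise:
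  X := a uniform different value       X := a uniform different value
  leak the old and new values          leak a decoy
```

**Figure 1.** A shortlist contains `X`, and each other value independently with probability $1/k$. A decoy is an independent uniform choice among the $n$ values and "blank". Only the leaked values are observed.

Blurt is at least as secure as Shortlist for every collateral variable with $k$ values, every correlation and every gain function.

Now let `Z` be a second account's password, equal to the uniformly distributed initial `X`. Suppose the adversary wins by naming one password that afterwards opens both accounts. Then his chance against Blurt is more than $n/(ek)$ times his chance against Shortlist (Thm. 6). With 32-bit passwords, all 16-bit collateral secrets together miss a factor of more than 24,000.

### 1.2 Our contributions

All programs below have finitely many states and observations.

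1. We find the exact size of collateral variable needed to decide refinement for all programs with a given transition matrix: it is the fan-in of that matrix (§3.1).
2. We show that one collateral bit decides equivalence (§3.2).
3. We prove that tests with $k\le n$ values guarantee refinement up to a factor $n/k$ for all collateral variables and non-negative gains. The case $k=n$ recovers the theorem of [5] (§4.1).
4. We prove that $n/k$ is optimal if the final state-space may be larger than the initial one, and optimal up to a factor $e$ if they coincide (§4.2).
5. We show that the additive gap can approach 1 when $k=o(n/\log^3n)$, even for gains that concern the collateral secret alone (§4.3).

Background is in §2. The proofs are in the appendices, and App. A lists the notation.

## 2 Programs, refinement and collateral tests

### 2.1 HMM's as families of matrices

Let $\mathcal X$ and $\mathcal X'$ be the sets of initial and final states, with $n=|\mathcal X|$. A *program*, or Hidden Markov Model (HMM), is a finite family $H=(H_y)$ of non-negative $\mathcal X\times\mathcal X'$ matrices whose sum is stochastic. Entry $(x,x')$ of $H_y$ is the probability that a run from $x$ emits the observation $y$ and ends in $x'$.

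The sum $M=\sum_yH_y$ is the program's transition matrix, or *markov*. Call $x$ a *predecessor* of $x'$ if $M_{x,x'}>0$. The *fan-in* of $M$ is the largest number of predecessors of any final state.

In [5] the sets $\mathcal X$ and $\mathcal X'$ coincide. One of our constructions has instead $\mathcal X'=\mathcal X\times\mathcal F$. It can be read as a program on the single state-space $\mathcal X\times\mathcal F$ that ignores the initial value of its second variable; then $n$ counts the values of the variable that it reads.

### 2.2 Vulnerability and refinement

A *test of size $k$* is a joint distribution $\Pi$ on $\mathcal Z\times\mathcal X$ with $|\mathcal Z|=k$, written as a matrix. Smaller tests are included by adding zero rows. The *diagonal test* $\Delta=I/n$ makes `Z` a copy of a uniform `X`.

Running $H$ on $\Pi$ produces the family $\Pi H=(\Pi H_y)$ of unnormalised posteriors on $\mathcal Z\times\mathcal X'$. Normalising them, and weighting each by its total mass, gives a distribution of distributions, the *hyper* of [5].

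A *gain function* [1] is a finite non-empty family $g=(g_w)$ of real $\mathcal Z\times\mathcal X'$ matrices, one for each choice $w$ of the adversary. With $\langle\cdot,\cdot\rangle$ the entrywise inner product, the posterior vulnerability is

$$V_g[\Pi,H]=\sum_y\max_w\,\langle g_w,\Pi H_y\rangle .$$

For finite families $a=(a_y)$ and $b=(b_j)$ in a finite-dimensional real vector space, write $a\sqsubseteq b$ if $b$ is a *garbling* of $a$. This means that $b_j=\sum_yG_{y,j}a_y$ for some stochastic matrix $G$. Garbling preserves the sum of a family, and linear maps preserve $\sqsubseteq$.

**Lemma 1** (Blackwell [4]; see also [17]). *We have $a\sqsubseteq b$ if and only if $\sum_j\psi(b_j)\le\sum_y\psi(a_y)$ whenever $\psi$ is a maximum of finitely many linear functionals.*

Indeed, such a $\psi$ is sublinear, which gives one direction. For the other, the garblings of $a$ form a compact convex set, on which $\sum_j\lambda_j(b_j)$ has maximum $\sum_y\max_j\lambda_j(a_y)$ for any linear functionals $\lambda_j$. A hyperplane separating $b$ from that set therefore supplies a violating $\psi=\max_j\lambda_j$.

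Secure refinement in [5] compares vulnerabilities for all priors and all gain functions on $\mathcal X\times\mathcal X'$. By Lem. 1 it is the relation $P\sqsubseteq Q$ between the two families of matrices.

### 2.3 Refinement against bounded collateral

**Definition 2.** Write $P\sqsubseteq_kQ$ if $\Pi P\sqsubseteq\Pi Q$ for every test $\Pi$ of size $k$. Equivalently, $V_g[\Pi,Q]\le V_g[\Pi,P]$ for all such $\Pi$ and all $g$.

Thus $\sqsubseteq_1$ is closed-system refinement [17, 19]. Point tests show that $P\sqsubseteq_kQ$ forces $P$ and $Q$ to have the same markov.

The principal theorem of [5], its Thm. 10 in the form proved in its App. F, reads

$$P\sqsubseteq Q\quad\iff\quad P\sqsubseteq_kQ\ \text{ for all }k, \tag{1}$$

and its proof uses $k=n$. The form in the body of [5] also retains a copy of the initial `X`. That copy is itself a collateral variable, and here it counts towards the size of the test.

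## 3 The size of collateral that decides refinement

### 3.1 The threshold is the fan-in

Fix distinct positive reals $t_x$ for $x\in\mathcal X$. The *Vandermonde test* $\Lambda^k$ has entries proportional to $t_x^{\,z}$ for $z=0,\dots,k-1$. Any set of at most $k$ of its columns is linearly independent.

**Theorem 3** [proof in App. B]. *Let $M$ be a stochastic matrix with fan-in $d$.*

*(a) If $P$ and $Q$ have markov $M$, then $P\sqsubseteq Q$ if and only if $\Lambda^dP\sqsubseteq\Lambda^dQ$. In particular $P\sqsubseteq_dQ$ implies $P\sqsubseteq Q$.*

*(b) If $d\ge2$, there are $P,Q$ with markov $M$ such that $P\sqsubseteq_{d-1}Q$ but $P\not\sqsubseteq Q$.*

Once two programs are known to have the same markov, all the tests in (1) can therefore be replaced by one fixed test. A program that writes to only $b$ bits of its state has fan-in at most $2^b$. It needs only $b$ collateral bits, however much state it reads.

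### 3.2 Equivalence needs one bit

Two programs are *equivalent* if they have the same denotation in [5], that is, if they give the same hyper on $\mathcal X\times\mathcal X'$ for every prior.

**Proposition 4** [proof in App. B]. *Fix $P$ and $Q$. For Lebesgue-almost every test $\Pi$ of size 2, the programs are equivalent if and only if $\Pi P$ and $\Pi Q$ give the same hyper.*

Size 1 is insufficient, by the example `X:=0` versus `leak X; X:=0` of [5]. So a single collateral bit already forces every distinction that the semantics makes between programs, although it does not determine their order.

## 4 What smaller tests guarantee

### 4.1 The multiplicative bound

Our principal result is the following quantitative form of (1).

**Theorem 5** [proof in App. C]. *Let $m=\min(\ell,n)$ and $1\le k\le m$.*

*(a) If $P,Q$ have $n$ initial states and $P\sqsubseteq_kQ$, then for every test $\Pi$ of size $\ell$ and every $g\ge0$,*

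$$V_g[\Pi,Q]\ \le\ \frac mk\,V_g[\Pi,P]. \tag{2}$$

*More generally, let $\rho\ge0$. If $V_g[\Pi,Q]\le\rho\,V_g[\Pi,P]$ for all tests of size $k$ and all $g\ge0$, then (2) holds with constant $\rho m/k$.*

*(b) For every $c<m/k$ there are $P\sqsubseteq_kQ$ with $n$ initial states, a test $\Pi$ of size $\ell$ and a $\{0,1\}$-valued $g$ such that $V_g[\Pi,Q]>c\,V_g[\Pi,P]$. The number of final states may depend on $c$.*

In terms of multiplicative leakage [2], each collateral bit beyond those tested allows at most one further bit of leakage, up to a total of $\lg(n/k)$ bits. Part (b) shows that this is the exact worst case.

The next theorem replaces $n$ by the fan-in, and treats the case $\mathcal X'=\mathcal X$.

**Theorem 6** [proof in App. C].

*(a) If $P\sqsubseteq_kQ$ and their markov has fan-in $d\ge k$, then $V_g[\Pi,Q]\le(4d/k)\,V_g[\Pi,P]$ for every test $\Pi$ and every $g\ge0$.*

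*(b) For $n\ge2$ and $1\le k\le n$, the programs $P=$ Shortlist and $Q=$ Blurt satisfy $P\sqsubseteq_kQ$, and $V_g[\Delta,Q]>\frac n{ek}V_g[\Delta,P]$ for a $\{0,1\}$-valued $g$.*

The programs in (b) have fan-in $n$. Hence the worst factor over all programs of fan-in $d\ge k$ is $\Theta(d/k)$.

### 4.2 Hiding a leak from all small tests

It is easy to find programs that pass every test involving only $k$ initial states. The difficulty is that a test of size $k$ may mix all $n$ states with arbitrary real weights, and Thm. 3(a) shows how powerful that can be. The next lemma removes this extra power.

Let $\mathcal X'=\mathcal X\times\mathcal F$ with $\mathcal F$ finite. Call a matrix position $(x,(u,a))$ *own* if $u=x$, and *foreign* otherwise. For a set $B$, let $I_B$ be the diagonal matrix that keeps the rows in $B$ and sets the others to zero.

**Lemma 7** (Masking) [proof in App. C]. *Let $n\ge2$ and $1\le k\le n$. Suppose the programs $P^\circ,Q^\circ$ vanish at foreign positions, and that $I_BP^\circ\sqsubseteq I_BQ^\circ$ for every $B\subseteq\mathcal X$ of size $k$. Then there are $\delta>0$ and programs $P\sqsubseteq_kQ$ on the same state-spaces such that*

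$$V_g[\Delta,P]=\delta\,V_g[\Delta,P^\circ],\qquad V_g[\Delta,Q]=\delta\,V_g[\Delta,Q^\circ]$$

*for every $g$ that vanishes at foreign positions.*

The masked programs usually make a foreign transition, which $P$ announces and $Q$ covers with a decoy. To a test of size $k$, every initial state looks like a bounded linear combination of at most $k$ chosen ones. The announced transitions out of those states can then be used to imitate what $Q^\circ$ does on all the others.

### 4.3 The additive gap

The masked examples place their gain on a rare event, and that gain refers to the final state. Large gaps occur without either feature.

**Theorem 8** [proof in App. D]. *Let $0<\eta<1$, $n\ge2$ and $1\le k\le10^{-9}\eta^7n/(\lg n)^3$. There are programs $P\sqsubseteq_kQ$ on $n$ states, each of the form "leak, then `X:=0`", and a $\{0,1\}$-valued gain function $g$ of the collateral variable alone, such that*

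$$V_g[\Delta,P]\le\eta\qquad\text{and}\qquad V_g[\Delta,Q]\ge1-\eta .$$

For gains in $[0,1]$, Thm. 5(a) bounds the gap $V_g[\Pi,Q]-V_g[\Pi,P]$ by $1-k/n$. To keep the gap below any fixed number in $(0,1)$ for all programs, the tests must therefore have $\lg n-O(\lg\lg n)$ bits.

## 5 Related work; conclusions

Compositional refinement for closed systems is due to McIver, Meinicke and Morgan [17]. The closest work to ours is [5] and its continuations [6, 18, 21], which develop reasoning valid for arbitrary correlated secrets. For channels, Bordenabe and Smith [7] and Buscemi [8] relate refinement to the probability of guessing an arbitrary correlated variable. We know of no earlier exact threshold, or sharp factor, for bounded collateral variables of read/write programs. Blackwell's $k$-decision orders (see [3]) impose a different restriction: they bound the number of the adversary's choices.

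For programs that erase their state, $\sqsubseteq_k$ compares $(k-1)$-dimensional projections of posteriors in convex order. Pinelis showed that one-dimensional projections do not determine convex order in the plane, which corresponds to Thm. 3(b) for erasing programs with $d=3$. Guéant [13] presents that example and gives further counterexamples for one-dimensional projections. Ercan [12, §30] also reports a strict hierarchy indexed by auxiliary bits. We have not determined its relation to $\sqsubseteq_k$, and claim no priority for strictness alone in the erasing case.

Our questions are analogous to those about ancilla dimension in quantum information [9, 20]. The proofs borrow several classical devices: generic projections of discrete distributions [22], Auerbach's bases of maximal volume, and limited independence from polynomials [15]. Lem. 9 is a variant of Lewis's change of density [16] and of the reweighting of Cohen et al. [10].

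**Prospects and future work.** Two gaps remain. When $|\mathcal X'|=|\mathcal X|=n$, we locate the best constant only between $n/(ek)$ and $n/k$. We also do not know whether the logarithms in Thm. 8 can be removed.

## A Summary of notation

| Notation | Meaning |
|---|---|
| $n$, $d$ | Number of initial states; fan-in |
| $\Pi$, $\Delta$, $\Lambda^k$ | A test; the diagonal test; the Vandermonde test |
| $\sqsubseteq$, $\sqsubseteq_k$ | Refinement; refinement under all tests of size $k$ |
| $V_g[\Pi,H]$ | Posterior vulnerability |
| $e_x$, $\mathbf 1_T$, $\mathbf 1$ | Unit, indicator and all-ones column vectors |
| $I_B$ | Diagonal matrix with diagonal $\mathbf 1_B$ |
| $\lg$, $\ln$ | Logarithms to bases 2 and $e$ |

We take $0^0=1$.

## B Proofs for §3

### Proof of Thm. 3(a)

Linear maps preserve $\sqsubseteq$, which gives "only if". Conversely, suppose that $\Lambda^dQ_j=\sum_yG_{y,j}\Lambda^dP_y$ with $G$ stochastic. The matrix $Q_j-\sum_yG_{y,j}P_y$ vanishes wherever $M$ does, so each of its columns has at most $d$ non-zero entries. Each column also lies in the kernel of $\Lambda^d$, and is therefore zero. Hence $P\sqsubseteq Q$. ∎

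### Proof of Thm. 3(b)

Choose a final state $x^*$ with $d$ predecessors, and name these $S=\{1,\dots,d\}$.

*A family in $\mathbb R^S$.* Let $C=(\mathbf 1_T)$, where $T$ ranges over the non-empty subsets of $S$. Write a family indexed by $S$ as the columns of an $S\times S$ matrix. Replacing each $T$ by a uniform element of $T$ garbles $C$ into

$$D^0=\sum_T\mathbf 1_T\mathbf 1_T^\top/|T| .$$

This matrix has row sums $2^{d-1}$, trace $2^d-1$, and all entries at least $1/d$.

Let $U$ be the space of $S\times S$ matrices with zero row sums and zero trace. We claim that $U$ is spanned by the matrices

$$\mathbf 1_T(e_a-e_b)^\top,\qquad a,b\in T. \tag{3}$$

They clearly lie in $U$. Those with $T=\{a,b\}$ have diagonal $e_a-e_b$, so their combinations produce every diagonal with zero sum. For distinct $u,a,b$, subtracting the case $T=\{a,b\}$ from the case $T=\{u,a,b\}$ gives $e_u(e_a-e_b)^\top$. These last matrices span all matrices with zero diagonal and zero row sums. That proves the claim.

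Adding a small multiple of (3), of either sign, to $D^0$ amounts to shifting probability between the choices $T\mapsto a$ and $T\mapsto b$. Both choices have positive probability. Taking a basis of $U$ from among the matrices (3), we obtain $r>0$ such that

$$C\sqsubseteq D^0+E\quad\text{for every }E\in U\text{ with entries in }[-r,r]. \tag{4}$$

Put $E^1=e_1(e_1-e_2)^\top$, $\varepsilon=\min(r/2,1/d)$ and $D=D^0+\varepsilon E^1$. Then $D\ge0$, its row sums are $2^{d-1}$, and its trace is $2^d-1+\varepsilon$.

*Small tests pass.* Let $R$ be a non-negative $(d-1)\times S$ matrix. We show that $RC\sqsubseteq RD$, which is trivial if $R=0$.

Otherwise choose a non-zero $\kappa\in\ker R$, scaled so that $\kappa_a=1=\max_x|\kappa_x|$ for some $a$. A non-zero non-negative row of $R$ is orthogonal to $\kappa$, so $\kappa_b\le0$ for some $b$. The matrix

$$E^\kappa=\kappa(e_a-e_b)^\top/(\kappa_a-\kappa_b)$$

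has zero row sums, trace 1 and entries in $[-1,1]$, just as $E^1$ does. By (4),

$$C\sqsubseteq D^0+\varepsilon(E^1-E^\kappa)=D-\varepsilon E^\kappa .$$

Since $RE^\kappa=0$, this gives $RC\sqsubseteq RD$.

*The programs.* Put $\mu=2^{1-d}\min_{x\in S}M_{x,x^*}$, and extend vectors on $S$ by zeros. Define

$$P_T=\mu\mathbf 1_Te_{x^*}^\top,\qquad Q_j=\mu(De_j)e_{x^*}^\top\ \ (j\in S),\qquad P_\bot=Q_\bot=M-\mu2^{d-1}\mathbf 1_Se_{x^*}^\top .$$

Both are programs with markov $M$. Given a test of size $d-1$, take $R$ to be its columns in $S$, use the garbling just found, and send $\bot$ to $\bot$. This shows that $P\sqsubseteq_{d-1}Q$.

Finally let $\psi(A)=\max_{x\in S}A_{x,x^*}$. Then $\sum_T\psi(P_T)=\mu(2^d-1)$, whereas $\sum_{j\in S}\psi(Q_j)\ge\mu\operatorname{tr}D>\mu(2^d-1)$. The $\bot$ terms agree, so $P\not\sqsubseteq Q$ by Lem. 1. ∎

### Proof of Prop. 4

Normalise each non-zero $P_y$ and $Q_j$ to total mass 1, and let $A_1,\dots,A_s$ be the distinct results. Let $p_i$ be the total mass of the matrices of $P$ proportional to $A_i$, and define $q_i$ similarly for $Q$.

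If $p_i=q_i$ for all $i$, then every test gives equal hypers and the programs are equivalent. Conversely, equivalence gives $p_i=q_i$ by taking the uniform prior.

Fix $i\ne j$. The real $2\times n$ matrices $\Pi$ for which $\Pi A_i$ and $\Pi A_j$ are linearly dependent are the common zeros of finitely many homogeneous polynomials. Suppose that all these polynomials vanished identically. Take the first row of $\Pi$ to be $\mathbf 1^\top$. Since $\mathbf 1^\top A_i\neq0$, there is a unique $\lambda$ with $\mathbf 1^\top A_j=\lambda\mathbf 1^\top A_i$. Dependence then gives $vA_j=\lambda vA_i$ for every choice $v$ of second row. So $A_j=\lambda A_i$, a contradiction.

The exceptional set is therefore a null cone, and it meets the simplex of tests in a relatively null set. Thus for almost every test the matrices $\Pi A_i$ are non-zero and pairwise non-proportional. The two hypers give the $i$-th posterior the weights $p_i$ and $q_i$, each multiplied by the mass of $\Pi A_i$. They agree exactly when $p_i=q_i$ for all $i$. ∎

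## C Proofs for §4.1 and §4.2

### Proof of Thm. 5(a)

We have $\langle g_w,\Pi A\rangle=\langle n\Pi^\top g_w,\Delta A\rangle$. So any test with a non-negative gain can be replaced by $\Delta$ with another non-negative gain, and we may assume that $\ell=m$.

Let $\varphi(A)=\max_w\langle g_w,A\rangle$. This function is sublinear, and it is entrywise monotone because $g\ge0$. Let $B$ be a uniformly random $k$-subset of $\mathcal Z$, so that $\mathbb E I_B=(k/m)I$. The rows of $\Pi$ in $B$ form a non-negative multiple of a test of size $k$. By convexity, the hypothesis and monotonicity, in that order,

$$\frac km\sum_j\varphi(\Pi Q_j)\ \le\ \mathbb E\sum_j\varphi(I_B\Pi Q_j)\ \le\ \rho\,\mathbb E\sum_y\varphi(I_B\Pi P_y)\ \le\ \rho\sum_y\varphi(\Pi P_y).$$

If $P\sqsubseteq_kQ$ we may take $\rho=1$. ∎

### Proof of Thm. 6(a)

As above, assume that $\Pi=\Delta$ and define $\varphi$ from $g$. Put each $x\in\mathcal X$ into $B$ independently with probability $p=k/(2d)$. Call a final state *clear* if at most $k$ of its predecessors lie in $B$.

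For a matrix $A$ that vanishes wherever the markov $M$ does, let $A^B$ keep the entries $(x,x')$ with $x\in B$ and $x'$ clear, and be zero elsewhere. By independence of the Vandermonde columns, $A^B$ is a linear function of $\Lambda^kI_BA$. Since $\Lambda^kI_B$ is a non-negative multiple of a test of size $k$, it follows that $(P_y^B)\sqsubseteq(Q_j^B)$.

By Markov's inequality, a position where $M$ is positive is kept with probability at least $p\,(1-(d-1)p/k)\ge k/(4d)$. Hence

$$\frac k{4d}\sum_j\varphi(Q_j)\ \le\ \mathbb E\sum_j\varphi(Q_j^B)\ \le\ \mathbb E\sum_y\varphi(P_y^B)\ \le\ \sum_y\varphi(P_y).\qquad∎$$

### Proof of Lem. 7

The hypothesis extends to all $B$ with $|B|\le k$, and it implies that $P^\circ$ and $Q^\circ$ have the same markov. Let $N$ be the number of observations of $Q^\circ$, let $J$ be the indicator matrix of the foreign positions, and put

$$\delta=\frac1{1+N(n-1)|\mathcal F|}.$$

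Program $P$ consists of the matrices $\delta P_y^\circ$ together with one further observation for each foreign position $s$. The matrix of that observation has entry $N\delta$ at $s$ and is zero elsewhere. Program $Q$ consists of the matrices $Q_j=\delta(Q_j^\circ+J)$.

Both families sum to a stochastic matrix, and the two vulnerability identities are immediate. It remains to prove that $\Pi P\sqsubseteq\Pi Q$ for each test $\Pi$ of size $k$.

*A bounded basis.* Let $r\le k$ be the rank of $\Pi$, and fix $r$ independent rows. Choose a set $B$ of $r$ columns maximising the absolute determinant on those rows. By Cramer's rule, every column of $\Pi$ is a combination of the columns in $B$ with coefficients in $[-1,1]$. Thus $\Pi=\Pi L$ for an $n\times n$ matrix $L$ whose entries lie in $[-1,1]$ and whose rows outside $B$ are zero.

*The error.* Let $G$ witness $I_BP^\circ\sqsubseteq I_BQ^\circ$, and put

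$$E_j=Q_j^\circ-\sum_yG_{y,j}P_y^\circ .$$

These matrices sum to zero and have entries in $[-1,1]$. They are supported on own positions in rows outside $B$. Consequently

$$(LE_j)_{u,(x,a)}=L_{u,x}\,(E_j)_{x,(x,a)} .$$

This entry lies in $[-1,1]$, and it can be non-zero only if $u\in B$ and $x\notin B$. So $LE_j$ is supported on foreign positions.

*The garbling.* Send an original observation $y$ to $j$ with probability $G_{y,j}$. Send the observation for the foreign position $s$ to $j$ with probability $(1+(LE_j)_s)/N$; these numbers are non-negative and sum to 1 over $j$. The resulting $j$-th matrix is

$$\delta\sum_yG_{y,j}P_y^\circ+\delta(J+LE_j)\ =\ Q_j+\delta(L-I)E_j .$$

Since $\Pi(L-I)=0$, its image under $\Pi$ is $\Pi Q_j$. ∎

### Proof of Thm. 5(b)

If $k=m$, take $P=Q$ and the constant gain 1. Otherwise it suffices to treat $n=\ell=m>k$. Extra collateral values can be given probability zero. Extra initial states can duplicate the row of an existing state, since a test on the enlarged space then acts as its push-forward to the original one.

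Let $\mathcal F$ be a finite field of size $q\ge n$, and identify $\mathcal X$ with a subset of it.

- Program $P^\circ$ chooses a uniform function $f:\mathcal X\to\mathcal F$, leaks $f$, and moves from $x$ to $(x,f(x))$.
- Program $Q^\circ$ does the same with a uniform polynomial of degree less than $k$.

For $|B|=k$, replace $f$ by the polynomial of degree less than $k$ that agrees with it on $B$. This polynomial is uniform, and gives the same final state as $f$ for every $x\in B$. Hence $I_BP^\circ\sqsubseteq I_BQ^\circ$.

Let the adversary choose a polynomial $w$ of degree less than $k$. He gains 1 at the positions $(x,(x,w(x)))$ and 0 elsewhere. Clearly $V_g[\Delta,Q^\circ]=1$.

Against $P^\circ$ his gain is the expected largest fraction of $\mathcal X$ on which some $w$ agrees with $f$. On a given set of $k+1$ points, some $w$ agrees with $f$ with probability $1/q$. Therefore

$$0<V_g[\Delta,P^\circ]\le\frac kn+\binom n{k+1}\frac1q .$$

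Lem. 7 gives $P\sqsubseteq_kQ$ with the same ratio of vulnerabilities. That ratio exceeds $c$ when $q$ is large. ∎

### Proof of Thm. 6(b)

The *shortlist channel* with parameter $0<p\le1$ outputs a set containing $x$, and containing each other state independently with probability $p$. Its columns are

$$c_T=p^{|T|-1}(1-p)^{n-|T|}\,\mathbf 1_T\qquad(\emptyset\ne T\subseteq\mathcal X).$$

For $B\subseteq\mathcal X$ and $x\in B$, reading off each coordinate as a probability gives

$$\sum_{T\cap B=\emptyset}c_T=(1-p)^{|B|}\mathbf 1_{\mathcal X\setminus B},\qquad\sum_{T\cap B=\{x\}}c_T=(1-p)^{|B|-1}\big(e_x+p\mathbf 1_{\mathcal X\setminus B}\big). \tag{5}$$

Take $|\mathcal F|=1$ and $p=1/k$. Let $P^\circ$ leak a shortlist. Let $Q^\circ$ leak $x$ with probability $\theta$, and "blank" otherwise. Neither changes the state.

For $|B|=k$, send $T$ to $x$ if $T\cap B=\{x\}$, and to "blank" if $T\cap B$ is not a singleton. By (5), on the rows in $B$ the output $x\in B$ has column $\theta e_x$. So "blank" has column $(1-\theta)\mathbf 1_B$, and $I_BP^\circ\sqsubseteq I_BQ^\circ$.

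The construction in Lem. 7 now has $N=n+1$ and $\delta=1/n^2$, and it yields exactly the programs of Fig. 1.

Let $g_w$ be 1 at position $(w,w)$ and 0 elsewhere. Then $V_g[\Delta,Q^\circ]\ge\theta>1/e$, whereas

$$0<V_g[\Delta,P^\circ]=\frac1n\sum_{T\neq\emptyset}p^{|T|-1}(1-p)^{n-|T|}\le\frac1{pn}=\frac kn.\qquad∎$$

## D Proofs for §4.3

We first show that, apart from a small set of states, the effect of each state on a test can be spread thinly over all states.

**Lemma 9.** *Let $\Pi$ be a non-zero real $k\times n$ matrix, and let $\alpha>0$. There are a set $B\subseteq\mathcal X$ with $|B|\le k/\alpha$ and an $n\times n$ matrix $K$ such that $\Pi K=\Pi I_{\mathcal X\setminus B}$ and every row of $K$ has Euclidean norm at most $\sqrt\alpha$.*

*Proof.* The required identity depends only on the row space of $\Pi$. So assume that its columns $a_x$ span $\mathbb R^r$, where $r\le k$.

Let $f(\tau)=\tau$ for $0\le\tau\le\alpha$, and $f(\tau)=2\sqrt{\alpha\tau}-\alpha$ for $\tau>\alpha$. This function is continuously differentiable. On positive definite matrices $A$, consider

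$$\Phi(A)=\sum_xf(a_x^\top Aa_x)-\ln\det A .$$

Since the $a_x$ span, the sum is at least $c\|A\|^{1/2}-\alpha$ for some $c>0$. Thus $\Phi\to\infty$ when $A$ becomes unbounded or approaches a singular matrix, and $\Phi$ has a minimiser $A$.

Put $\tau_x=a_x^\top Aa_x$ and $\omega_x=f'(\tau_x)$. Stationarity gives

$$\sum_x\omega_xa_xa_x^\top=A^{-1},\qquad\text{and hence}\qquad\sum_x\omega_x\tau_x=r .$$

Let $B=\{x:\tau_x>\alpha\}$. Outside $B$ we have $\omega_x=1$. On $B$ we have $\omega_x=\sqrt{\alpha/\tau_x}$ and so $\omega_x\tau_x>\alpha$, which gives $|B|\le k/\alpha$.

Define $K_{x,u}=\omega_xa_x^\top Aa_u$ for $u\notin B$, and $K_{x,u}=0$ for $u\in B$. For $u\notin B$ we get $\sum_xa_xK_{x,u}=a_u$, as required. Finally,

$$\sum_uK_{x,u}^2\ \le\ \omega_x^2\sum_u\omega_u(a_x^\top Aa_u)^2\ =\ \omega_x^2\tau_x\ \le\ \alpha.\qquad∎$$

### Proof of Thm. 8

*Parameters.* Put $\varepsilon=\eta/6$, and let $q$ be the power of two in $[1/\varepsilon,2/\varepsilon)$. Set

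$$b=\lceil\lg n\rceil,\quad t=2b,\quad\beta=1-2\varepsilon,\quad\gamma=\frac\varepsilon3,\quad\alpha=\frac{\gamma^2}{tq^2},\quad p=\frac{\varepsilon\alpha}{qk}.$$

The hypothesis gives $n\ge10^9\eta^{-7}\ge q^2/\varepsilon$. Since $q>6$, it follows that $2q/n\le\varepsilon/3$.

*A small family of sets.* Identify $\mathcal X$ with a subset of the field of size $2^b$, and fix a subset $\Omega$ of that field with density $1/q$. Let $\mathcal Y$ be the set of polynomials of degree less than $t$ over the field. For $y\in\mathcal Y$ put

$$F_y=\{x\in\mathcal X:y(x)\in\Omega\},\qquad h_y=q\mathbf 1_{F_y}-\mathbf 1 .$$

For uniform $y$, the coordinates of $h_y$ are $t$-wise independent, have mean zero, and take values in $\{-1,q-1\}$. Also $\ln|\mathcal Y|\le t^2/2$.

*The programs.* Both end in state 0, so we identify each of their matrices with its column 0.

- $P$ has the columns $\varepsilon e_x$ for $x\in\mathcal X$, and $(1-\varepsilon)c_T$ for the shortlist channel with parameter $p$.
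- $Q$ has the columns $(\mathbf 1+\beta h_y)/|\mathcal Y|$ for $y\in\mathcal Y$.

Each family is non-negative and sums to $\mathbf 1$.

*Step 1: spreading.* Fix a test $\Pi$ of size $k$, and take $B,K$ from Lem. 9. Then $pq|B|\le\varepsilon$. Put $z_y=Kh_y$, so that

$$\Pi h_y=\Pi(I_Bh_y+z_y).$$

Call $y$ *good* if every coordinate of $z_y$ lies in $[-\gamma,\gamma]$, and *bad* otherwise.

The $t$-th moment of a coordinate of $z_y$ is the same as it would be if the coordinates of $h_y$ were fully independent. In that case Hoeffding's inequality [14] bounds the probability of absolute value at least $s$ by $2\exp(-2s^2/(q^2\alpha))$. Since $t$ is even, integration bounds the moment by

$$2\,(t/2)!\,(q^2\alpha/2)^{t/2}\ \le\ 2\,(tq^2\alpha/4)^{t/2}\ =\ 2(\gamma/2)^t .$$

By Markov's inequality and a union bound, $y$ is bad with probability at most $2n2^{-t}\le2/n$.

*Step 2: the test passes.* Let $\psi(v)$ be a maximum of finitely many linear functionals of $\Pi v$. By Lem. 1, it suffices to show that the sum of $\psi$ over the columns of $Q$ is at most its sum over those of $P$.

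Subtract from $\psi$ one of its functionals that attains the maximum at $v=\mathbf 1$. This changes the two sums equally, so we may assume that $\psi\ge0$ and $\psi(\mathbf 1)=0$. Put

$$o=\mathbf 1_{\mathcal X\setminus B},\qquad\sigma=\sum_x\psi(e_x),\qquad\Psi=\psi(o)+\sum_{x\in B}\psi(e_x+po).$$

For $v\ge0$, sublinearity gives $\psi(v)\le\sigma\max_xv_x$.

First consider $P$. Group the shortlists as in (5) and discard the remaining, non-negative terms. Since $(1-p)^{|B|}\ge1-\varepsilon$, the sum for $P$ is at least

$$\varepsilon\sigma+(1-\varepsilon)^2\Psi\ \ge\ \varepsilon\sigma+\beta\Psi . \tag{6}$$

Now consider $Q$. The vector $\mathbf 1+\beta h_y$ has the same image under $\Pi$ as

$$\beta(\mathbf 1+I_Bh_y)+\beta(\gamma\mathbf 1+z_y)+(1-\beta-\beta\gamma)\mathbf 1,$$

and the last coefficient is non-negative. For good $y$ it follows that

$$\psi(\mathbf 1+\beta h_y)\le\beta\,\psi(\mathbf 1+I_Bh_y)+2\gamma\sigma .$$

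For bad $y$ we use $\psi(\mathbf 1+\beta h_y)\le q\sigma$. Moreover,

$$\mathbf 1+I_Bh_y=\big(1-pq\,|B\cap F_y|\big)\,o+q\sum_{x\in B\cap F_y}(e_x+po),$$

where the coefficient of $o$ lies in $[0,1]$. Each $x$ belongs to $F_y$ with probability $1/q$, so $\mathbb E_y\,\psi(\mathbf 1+I_Bh_y)\le\Psi$. The sum for $Q$ is therefore

$$\mathbb E_y\,\psi(\mathbf 1+\beta h_y)\ \le\ \beta\Psi+(2\gamma+2q/n)\,\sigma\ \le\ \beta\Psi+\varepsilon\sigma .$$

Together with (6), this proves $P\sqsubseteq_kQ$.

*Step 3: $Q$ is vulnerable.* The adversary's choices are $\mathcal W=\{y:|F_y|\le2n/q\}$. Choice $w$ gains 1 if the collateral value lies in $F_w$, and 0 otherwise.

The size $|F_y|$ has mean $n/q$ and variance at most $n/q$. By Chebyshev's inequality, $\Pr[y\notin\mathcal W]\le q/n$. Choosing $w=y$ whenever the observation $y$ lies in $\mathcal W$ gives

$$V_g[\Delta,Q]\ \ge\ \frac{\beta q}n\,\mathbb E\big[\,|F_y|;\ y\in\mathcal W\,\big]\ \ge\ \frac{\beta q}n\Big(\frac nq-q\Big)\ \ge\ (1-2\varepsilon)(1-\varepsilon)\ \ge\ 1-\eta .$$

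*Step 4: $P$ is not.* Let $T$ contain each state independently with probability $p$. The formula for $c_T$ gives

$$V_g[\Delta,P]\le\varepsilon+\frac1{pn}\,\mathbb E\max_{w\in\mathcal W}|T\cap F_w| .$$

By Jensen's inequality and the binomial moment generating function,

$$\mathbb E\max_{w\in\mathcal W}|T\cap F_w|\ \le\ \ln\sum_{w\in\mathcal W}\mathbb E\,e^{|T\cap F_w|}\ \le\ \frac{t^2}2+(e-1)\frac{2pn}q .$$

Hence $V_g[\Delta,P]\le5\varepsilon+t^2/(2pn)$. Finally, $p\ge\varepsilon^6/(72tk)$ and $t\le4\lg n$, so

$$\frac{t^2}{2pn}\ \le\ \frac{2304\,k(\lg n)^3}{\varepsilon^6n}\ \le\ 2304\cdot6^7\cdot10^{-9}\,\varepsilon\ <\ \varepsilon .$$

Thus $V_g[\Delta,P]\le6\varepsilon=\eta$. ∎
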